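# Inferring Finite State Machines Without a State Bound Using the Fewest Resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strongly connected finite state machine can be inferred without reset from a characterization set $W$ and a bound on its number of states. We determine how many resets are needed when the bound is withdrawn. We assume that $W$ has $p\ge2$ sequences, none a prefix of another, and that the output alphabet is not known in advance. For a fixed input alphabet, a fixed $W$ and a rational $c>2$, deterministic inference of $n$-state machines with $O(n^c)$ inputs takes $(p-1)\log_c\log n\pm O(1)$ resets. This is both an upper and a lower bound. When $W$ is the input alphabet itself and $(pn)^c$ inputs are allowed, for a large enough integer $c$, we find the exact optimum on explicit ranges of $n$. It is $m(p-1)$ plus the number of edges of the Turán graph with $p$ vertices and $m+1$ parts, where $m$ is about $\log_c\log_p n$. For conformance testing, $p+\lfloor p^2/4\rfloor$ tests separate any strongly connected machine characterized by $W$ from all the others, whatever their sizes. If $W$ consists of single inputs, no machine admits fewer tests.

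**Keywords:** Finite State Machines, model inference, testing, resets, lower bounds.

## 1 Introduction

Resetting a software system can cost far more than sending it an input. This led Groz, Simao, Petrenko and Oriat [6] to study the inference of a strongly connected finite state machine (FSM) from a single trace, with no equivalence oracle. Their method is given a characterization set $W$ and an upper bound on the number of states. They discuss what happens when the bound is wrong, and leave the relaxation of their assumptions for future work.

The bound is hard to justify in practice, since one overlooked Boolean variable can double the number of states. It is not needed if resets are freely available. One then applies all of $W$ after every transition, as in state characterization [4] and quotient inference [9]. For $n$ states, $f$ inputs and $p=|W|$, this takes up to $p(fn+1)$ tests separated by resets. Thus the known methods need either a state bound or a number of resets that grows linearly with $n$.

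In this paper, we determine how many resets it takes to replace the bound. We assume that $p\ge2$, that no sequence of $W$ is a prefix of another, and that the output alphabet is not known in advance. We count inputs and resets, not computation time. Let $\mathrm{tur}(p,k)$ be the number of edges of the Turán graph, the balanced complete $k$-partite graph on $p$ vertices, and let
$$F_p(m)=m(p-1)+\mathrm{tur}(p,m+1).$$
We prove three results.

1. **Testing.** Every machine has a suite of $p+\lfloor p^2/4\rfloor$ tests that is complete for all strongly connected implementations characterized by $W$. If $W$ consists of single inputs, this number is optimal for every machine (Theorem 4).
2. **Inference, any $W$.** No deterministic method uses a bounded number of resets. For a fixed input alphabet and a fixed $W$, with $O(n^c)$ inputs and rational $c>2$, the optimum is $(p-1)\log_c\log n\pm O(1)$ (Theorems 3 and 5).
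3. **Inference, exact value.** Let $W$ be the input alphabet and allow $(pn)^c$ inputs, where $c$ is an integer above an absolute constant. The deterministic optimum is exactly $F_p(m)$ whenever $2c^{m-1}\le\log_p n\le c^m/2$ (Theorem 5).

We also show that the $\log\log n$ lower bound holds with binary outputs, for sets $W$ of sequences of logarithmic length, and that randomization removes it without introducing errors.

The closest result we know concerns another model. Bender, Fernández, Ron, Sahai and Vadhan [2] showed that a robot can efficiently map a directed graph with one pebble if it has a size bound, and that $\Theta(\log\log n)$ pebbles are necessary and sufficient otherwise. Our rapidly growing guesses, and the matching growth of the adversary's machines, follow that pattern. The dependence on $p$ requires different arguments.

In conformance testing, the W-method [3] [14] and work on minimizing resets [8] assume a state bound. Vaandrager and Melse [13] replace it by a reachability assumption, and the suites they analyse have a number of tests that grows with the specification. Our suites spread the sequences of $W$ over prefixes already known to reach the same state, an idea used in the SPY-method [11]. To our knowledge, neither a number of tests independent of both machines nor the lower bounds above were known without a state bound.

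Section 2 gives definitions. Section 3 presents the inference procedure, and Section 4 its two subroutines. Section 5 gives an example. Section 6 proves the upper and lower bounds. Section 7 examines the assumptions, and Section 8 concludes.

## 2 Definitions

### 2.1 Basic definitions

Fix a set $I$ of $f$ inputs. A *machine* has a finite set of states $S$, an initial state $s_0$, a transition function $\delta:S\times I\to S$ and an output function $\lambda:S\times I\to\mathbb N$. Both functions extend to input sequences as usual. We add subscripts when several machines are involved. A sequence $u$ is a *loop* at $s$ if $\delta(s,u)=s$. Logarithms without a subscript are binary.

Isomorphisms preserve transitions and outputs. As in [6], the initial state need not be identified, so they need not preserve it. We write $(H,q)\cong(B,s)$ if some isomorphism from $H$ to $B$ maps $q$ to $s$.

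Fix $W=\{w_1,\dots,w_p\}\subseteq I^*$, with sequences of length at most $\ell$. A sequence that is a prefix of another is redundant, so we assume there is none. We also assume $p\ge2$. The *characterization* of a state $s$ is
$$\chi(s)=(\lambda(s,w_1),\dots,\lambda(s,w_p)).$$
Let $\mathcal C(W)$ be the class of strongly connected machines whose states have pairwise distinct characterizations. We call $W$ *elementary* if $W\subseteq I$.

The symbol $\kappa$ stands for a factor bounded by a fixed polynomial in $f$, $p$ and $\ell$. It may change between occurrences.

### 2.2 Definitions for counting resets

An *experiment* $E$ is a finite sequence of inputs and resets, started in $s_0$. A reset returns the machine to $s_0$. The resets cut $E$ into *tests*, so $r$ resets give $r+1$ tests. Let $P(E)$ be the set of prefixes of these tests. Two machines *agree* on $E$ if they produce the same outputs on it.

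A test suite is *complete* for $M\in\mathcal C(W)$ if every machine of $\mathcal C(W)$ that agrees with $M$ on it is isomorphic to $M$.

A *learner* knows $I$ and $W$ and conducts an experiment adaptively. On every black box $B\in\mathcal C(W)$, it must halt and return a machine isomorphic to $B$. Learners are deterministic unless stated otherwise. A learner has *budget* $T$, a nondecreasing function, if it applies at most $T(n)$ inputs to each $n$-state machine of $\mathcal C(W)$. We write $\mathrm{res}(n)$ for the largest number of resets it uses on machines with at most $n$ states.

We use the Turán number in the form
$$\mathrm{tur}(p,k)=\max\Big\{\sum_{i<j}p_ip_j\ :\ p_1+\dots+p_k=p,\ p_i\in\mathbb N\Big\}.$$
The maximum is attained by parts that differ by at most one. In particular, $\mathrm{tur}(p,2)=\lfloor p^2/4\rfloor$, and $\mathrm{tur}(p,k)=\binom p2$ for $k\ge p$.

Finally, let $q$ be a state of $H\in\mathcal C(W)$. For each state $r$, fix a shortest sequence $\alpha_r$ from $q$ to $r$. The set $Y(H,q)$ consists of the sequences $\alpha_rw$ and $\alpha_rxw$, for all $r$, $x\in I$ and $w\in W$, each extended to a loop at $q$ by a shortest transfer sequence. If $H$ has $n$ states, there are at most $(f+1)pn$ such loops, each of length at most $2n+\ell$.

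## 3 Inference procedure

The procedure works in stages, with a schedule $2\le N_1<N_2<\cdots$ of guessed bounds. It calls two subroutines.

- $\mathrm{Guess}(N)$ uses no reset. It returns a conjecture $H\in\mathcal C(W)$ and a state $q$. If $B$ has at most $N$ states, then $H$ is correct and $q$ is the current state.
- $\mathrm{Certifier}$ plans tests that confirm a conjecture without any state bound. They come in numbered *batches*.

The certifier works around one state $s^*=\delta_B(s_0,\gamma_0)$. It first establishes the characterization of $s^*$. Then, for $k=1,\dots,p$, it establishes that a sequence $\gamma_k$ beginning with $w_k$ is a loop at $s^*$. Once $\gamma_k$ is established, a test that applies $w_k$ in $s^*$ can return to $s^*$ and be used again.

These facts remain true if the conjecture later proves wrong. The variable $a$ counts the facts established so far, and $\omega$ denotes the inputs applied since the last reset, or since the start if there has been none.

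**Inference procedure**

```
a := 0
for stage i = 1, 2, ... do
  (H, q) := Guess(N_i)
  if a = 0 then
    q* := q;  σ := χ_H(q);  γ_0 := ω
  else
    if no state of H has characterization σ then go to next stage
    q* := the state of H with characterization σ
    Apply a shortest transfer sequence of H from q to q*
    γ_a := ω with its prefix γ_0 removed
    if one of γ_1, ..., γ_a is not a loop of H at q* then go to next stage
  end if
  for each nonempty batch k of Certifier(H, q*, a, γ_0, ..., γ_a), in order, do
    Execute every sequence of the batch to its end
      % the first sequence of the stage extends ω; each other one costs a reset
    if B does not pass them all then a := k; go to next stage
  end for
  return H
end for
```

Here $B$ *passes* a sequence $\gamma_0v$ if $\lambda_B(s^*,v)=\lambda_H(q^*,v)$. The sequences $\gamma_j$ set by the certifier keep their values for the next stage.

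## 4 Certifier and guessing procedures

### 4.1 The certifier

The arguments are a conjecture $H$, a state $q^*$, an integer $0\le a<p$, and sequences $\gamma_0,\dots,\gamma_a$. For $1\le k\le a$, the sequence $\gamma_k$ must begin with $w_k$ and be a loop of $H$ at $q^*$.

For $1\le k\le p$, let $z_k$ be $w_k$ extended to a loop at $q^*$ by a shortest transfer sequence. Write $Y(H,q^*)=\{y_1,\dots,y_r\}$.

The certifier builds its sequences as formal products of factors $\gamma_j$. In round $k$, a sequence is *free* if all its factors have index less than $k$. Otherwise it *waits at* the index of its last factor.

**Certifier procedure**

```
γ_k := z_k for a < k ≤ p;  start with no sequences
for round k from a to p do
  Select the sequences waiting at k
  while fewer than p sequences are selected do
    if an unselected sequence is free then append γ_k to it and select it
    else create the sequence γ_0 γ_k (just γ_0 if k = 0) and select it
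  end while
  for i from 1 to p do append γ_i to the i-th selected sequence
end for
for i from 1 to p do append to the i-th created sequence the tail
  z_1 γ_i z_2 γ_i ... z_p γ_i  y_1 z_i y_2 z_i ... y_r z_i
```

*Batch $k$* consists of the sequences created in round $k$, taken in their final form. The certifier applies no input itself.

### 4.2 The guessing procedure

This subroutine is assembled from known ideas. A homing sequence stands in for a reset, as in Rivest and Schapire [10], and tables are filled as in hW-inference [5]. We need its cost to be nearly linear in the guessed bound.

A sequence $h$ is *homing* if $\lambda(s,h)=\lambda(s',h)$ implies $\delta(s,h)=\delta(s',h)$. Lemma 2 provides a sequence $h_N$ that is homing for all machines of $\mathcal C(W)$ with at most $N$ states.

The auxiliary procedure $\mathrm{Sketch}(K)$ keeps a table with two kinds of entries. For each response to $h_K$, it stores the characterization of the state reached. For each known characterization $\sigma$ and input $x$, it stores an output and the characterization of the successor. Entries are filled one component at a time, by repeating the following step.

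1. Apply $h_K$. If the entry of its response is incomplete, apply a missing $w_i$ and record the answer.
2. Otherwise, let $q$ be the characterization in that entry. If complete entries lead from $q$ to an incomplete entry $(\sigma,x)$, follow a shortest such path, apply $x$ and a missing $w_i$, and record the answers.
3. Otherwise, return the machine $H$ formed by the entries reachable from $q$, together with $q$.

Sketch gives up if it meets more than $K$ characterizations, needs more than $K(f+1)p+1$ steps, or obtains a machine outside $\mathcal C(W)$.

**Guessing procedure**

```
procedure Guess(N)
for K = 2, 4, 8, ... do
  if Sketch(K) returns (H, q) then
    for each sequence τ of Certifier(H, δ_H(q, h_N), 0, ε) do
      Apply h_N τ, then a shortest transfer sequence of H back to q
    end for
    if all these outputs were those of H started in q then return (H, q)
  end if
end for
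```

This call of the certifier uses its own copies of the variables $\gamma_j$.

## 5 Example

Take the three-state machine of [6], and write its two inputs as $w_1$ and $w_2$. Each entry gives the next state and the output.

| State | $w_1$ | $w_2$ |
|---|---|---|
| 1 | 2 / 1 | 3 / 1 |
| 2 | 2 / 0 | 1 / 0 |
| 3 | 2 / 0 | 3 / 1 |

Let $q^*=1$, $a=0$ and $\gamma_0=\varepsilon$. Then $\gamma_1=w_1w_2$ and $\gamma_2=w_2w_1w_2$. Round 0 creates two sequences, round 1 creates one, and round 2 creates none. Before the tails are added, the sequences are
$$\gamma_1\gamma_1,\qquad\gamma_2\gamma_1,\qquad\gamma_1\gamma_2\gamma_2 .$$

Suppose that a machine of $\mathcal C(W)$, of any size, passes them. The first two tests characterize its initial state. The first and third apply $w_1$ and $w_2$ after $\gamma_1$, which shows that $\gamma_1$ is a loop. Hence $\gamma_2$ and $\gamma_1\gamma_2$ reach the same state. The second and third tests characterize that state, which shows that $\gamma_2$ is a loop. The tails then verify every transition with no further reset.

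For $p=10$, the rounds create $10,9,7,5,3,1$ sequences, or 35 in all. Inference with one, two or three stages costs at most $F_{10}(1)=34$, $F_{10}(2)=51$ or $F_{10}(3)=64$ resets.

## 6 Proofs and complexity

### 6.1 Proof of the certifier

Let $B\in\mathcal C(W)$ and $s^*=\delta_B(s_0,\gamma_0)$. Let $C_0$ be the statement $\chi_B(s^*)=\chi_H(q^*)$. For $k\ge1$, let $C_k$ be the statement that $\gamma_k$ is a loop of $B$ at $s^*$.

**Theorem 1.**

1. If batch $k$ is nonempty, then $k<p$, and batches $a,\dots,k$ contain $p+(k-a)(p-k)$ sequences in all.
2. Suppose that $C_j$ holds for all $j<a$. If $B$ passes batches $a,\dots,k$, then $C_j$ holds for all $j\le k$. If $B$ passes all batches, then $(H,q^*)\cong(B,s^*)$.

We first record the usual argument behind the W-method.

**Lemma 1.** Let $H,B\in\mathcal C(W)$. If $\lambda_B(s,y)=\lambda_H(q,y)$ for all $y\in Y(H,q)$, then $(H,q)\cong(B,s)$.

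*Proof.* Put $\varphi(r)=\delta_B(s,\alpha_r)$. Then $\varphi(q)=s$ and $\chi_B(\varphi(r))=\chi_H(r)$, so $\varphi$ is injective. The state $\delta_B(\varphi(r),x)$ has the characterization of $\delta_H(r,x)$, so it equals $\varphi(\delta_H(r,x))$. The outputs on $x$ also coincide. The image of $\varphi$ is closed under transitions, so it is all of $B$ by strong connectivity. QED.

*Proof of Theorem 1.* (1) By induction, at the start of round $k$ only the last factor of a sequence can have index at least $k$. Moreover, exactly $k-a$ sequences wait at each index $i\ge k$, one from each earlier round.

If round $k$ creates a sequence, no free sequence is left over. The existing sequences are then the $p$ selected ones and the $(k-a)(p-k)$ that wait at higher indices. Round $a<p$ already creates $p$ sequences, so this count excludes $k=p$.

(2) We prove $C_j$ by induction on $j=a,\dots,k$. The sequences selected in round $j$ belong to batches $a,\dots,j$, so $B$ passes them.

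For $j=0$, they begin with $\gamma_0w_1,\dots,\gamma_0w_p$, which gives $C_0$. For $j\ge1$, the $i$-th selected sequence begins with $\gamma_0v_i\gamma_jw_i$, where $v_i$ is a product of factors among $\gamma_1,\dots,\gamma_{j-1}$. By induction, $v_i$ is a loop of $B$ at $s^*$. Also, $v_i\gamma_j$ is a loop of $H$ at $q^*$. So $\delta_B(s^*,\gamma_j)$ answers every $w_i$ as $q^*$ does. By $C_0$, it is $s^*$.

Now suppose that all batches are passed. Then $C_0,\dots,C_p$ hold, and all $p$ tails start in $s^*$. The $i$-th tail applies $z_1$ and then $w_i$, so $z_1$ is a loop at $s^*$ by the same argument. After $z_1\gamma_i$, every tail is back in $s^*$. Continuing in this way, $z_2,\dots,z_p$ and then $y_1,\dots,y_r$ are loops at $s^*$. Each $y_j$ is therefore applied in $s^*$, and Lemma 1 concludes. QED.

### 6.2 Proof of the method

**Theorem 2.** The inference procedure is a learner. On a machine with $n\le N_m$ states, it uses at most $F_p(m)$ resets and at most $\kappa\,(10p)^m(n^2+N_m)\log^2N_m$ inputs.

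**Lemma 2.** For each $N\ge2$, some sequence $h_N$ of length $O(\ell p^2N\log N)$ is homing for every machine of $\mathcal C(W)$ with at most $N$ states.

*Proof.* We combine random separating sequences, as in [15], with the union bound used for universal traversal sequences [1]. Concatenate $J$ independent uniform elements of $W$. Fix a machine and two states. While the two runs are in different states, the next element separates them with probability at least $1/p$. So they end in different states with equal outputs with probability at most $e^{-J/p}$.

This event depends only on the number of states, the $p$ maps $\delta(\cdot,w_i)$, the $p$ partitions induced by $\lambda(\cdot,w_i)$, and the two states. There are at most $N^{2pN+3}$ possibilities. Any $J>p(2pN+3)\ln N$ therefore suffices, and $h_N$ can be found by finite search. QED.

**Lemma 3.** On a machine $B\in\mathcal C(W)$ with $n$ states, $\mathrm{Guess}(N)$ returns after at most $\kappa(n^2+N\log N)\log(2n)$ inputs, and $H$ has at most $2n$ states. If $n\le N$, then $(H,q)\cong(B,s)$, where $s$ is the current state.

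*Proof.* If $K\ge n$, then $h_K$ is homing for $B$ and has at most $n$ responses. By induction on the steps, every record made by $\mathrm{Sketch}(K)$ is correct. Each step but the last fills one of at most $n(f+1)p$ components. The returned states are closed under transitions, so they form all of $B$, and the check in Guess succeeds.

Hence only values $K\le2n$ are tried, and there are at most $\log(2n)$ of them. Sketch costs $\kappa K^2\log K$ inputs. The check uses $O(p^2)$ sequences and costs $\kappa(N\log N+K^2)$ inputs. Summing over $K$ gives the bound.

Suppose that $n\le N$ and that a check succeeds. All applications of $h_N$ in that check gave the same response, so they ended in the same state $s'$. The machine $B$, with $s'$ as initial state, has passed all sequences of the certifier. Theorem 1 gives $(H,\delta_H(q,h_N))\cong(B,s')$. Following the remaining inputs in both machines gives the claim. QED.

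*Proof of Theorem 2.* **Correctness.** The following invariant holds at the start of each stage. We have $a<p$, and if $a\ge1$, then:

- $\chi_B(s^*)=\sigma$;
- for $1\le j<a$, the sequence $\gamma_j$ begins with $w_j$ and is a loop at $s^*$;
- $\omega$ begins with $\gamma_0w_a$.

A stage abandoned before the certifier only extends $\omega$, so it preserves the invariant. If batch $k$ fails, all earlier batches were passed, and Theorem 1 gives $k<p$ and the first two items. The last test executed belongs to batch $k$. It therefore begins with $\gamma_0\gamma_k$ when $k\ge1$, which gives the third item.

Thus the certifier is always called with admissible arguments, and a returned conjecture is correct by Theorem 1. If $n\le N_i$, Lemma 3 shows that $q^*$ exists and corresponds to $s^*$. All checks of stage $i$ then succeed. So there are at most $m$ stages.

**Resets.** Let $b_0=0$. Let $b_i$ be the last batch executed in stage $i$, or $b_{i-1}$ if there is none. Stage $i$ starts with $a=b_{i-1}$, and its first sequence needs no reset. By Theorem 1, the total number of resets is at most
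$$\sum_{i=1}^m\big(p-1+(b_i-b_{i-1})(p-b_i)\big).\tag{1}$$
Put $p_i=b_i-b_{i-1}$ for $i\le m$, and $p_{m+1}=p-b_m$. Then (1) equals $m(p-1)+\sum_{i<j}p_ip_j\le F_p(m)$.

**Inputs.** Choose $G=\kappa(n^2+N_m)\log^2N_m$ large enough to bound two quantities: the cost of a call of Guess with the following transfer, and the total length of the factors $z_j$ and $y_j$ in a tail.

Let $\Lambda_i$ be the greatest length of a test or of a sequence $\gamma_j$ up to the end of stage $i$, with $\Lambda_0=0$. In stage $i$, each $\gamma_j$ has length at most $\Lambda_{i-1}+G$, and a planned sequence has at most $3p+2$ such factors. Hence $\Lambda_i+G\le5p(\Lambda_{i-1}+G)$, and $\Lambda_m\le(5p)^mG$. There are at most $F_p(m)+1\le2^mp^2$ tests, and the bound follows. QED.

### 6.3 Proof of the lower bounds

**Theorem 3.** For every learner and every $m\ge1$, some machine of $\mathcal C(W)$ forces at least $m(p-1)$ resets, and at least $F_p(m)$ resets if $W$ is elementary. If the learner has budget $T$, this machine has at most $n_m$ states, where $n_1=1$ and $n_{i+1}=n_i+T(n_i)+1$.

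The adversary repeatedly replaces the black box without contradicting past outputs. Call $B'\in\mathcal C(W)$ a *rival* of $B$ after $E$ if it agrees with $B$ on $E$, is not isomorphic to $B$, and has a transition that $E$ does not use. When building $B'$, we call a transition *fresh* if its output occurs neither in $B$ nor on any other transition of $B'$.

The first construction works for every $W$.

**Lemma 4.** Let $B\in\mathcal C(W)$ have $n$ states, and let $E$ have $L$ inputs. If some transition $e$ is used by at most $p-1$ tests of $E$, then $B$ has a rival after $E$ with at most $n+L+1$ states.

*Proof.* Let $s_e$ be the target of $e$. In each test that uses $e$, take the suffix after the first use. The prefixes of these suffixes, together with $\varepsilon$, form a tree with at most $p-1$ leaves and at most $L+1$ nodes.

Add the nodes as new states, and redirect $e$ to the root without changing its output. If $v$ and $vx$ are nodes, input $x$ leads from $v$ to $vx$ with output $\lambda_B(\delta_B(s_e,v),x)$. All other transitions from nodes are fresh and lead to $s_e$.

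The resulting machine $B'$ agrees with $B$ on $E$, has more states, and has unused transitions. It is strongly connected, because every node is reachable through $e$ and can reach $s_e$. It remains to show that $W$ separates its states.

Let $v$ be a node. No sequence of $W$ is a prefix of another, and there are fewer than $p$ leaves. So some $w\in W$ leaves the tree from $v$, say by a fresh transition at node $vu$. Any state with the same answer to $w$ must also reach $vu$ on $u$. Nodes other than the root have a single incoming transition, so that state is $v$.

Now let two states of $B$ have equal answers to $w$ in $B'$. Until a fresh transition is taken, runs of $B'$ map to runs of $B$ with the same outputs, under $v\mapsto\delta_B(s_e,v)$. If no fresh transition is taken, the answers in $B$ are equal. Otherwise, both runs take the same first fresh transition at the same step. Their images have then merged, with equal outputs so far, and the answers in $B$ are again equal. So states separated in $B$ remain separated. QED.

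The quadratic term needs a finer construction. We fold the tree of tests, in the manner of Stallings [12], and count the tests that cannot be reused.

For a finite set $R$ of pairs of input sequences, take the least equivalence on $I^*$ that relates $uv$ to $u'v$ for all $(u,u')\in R$ and $v\in I^*$. The graph $\Gamma(R)$ has the classes $[u]$ as nodes, and one edge labelled $x$ from $[u]$ to $[ux]$ for each node $[u]$ and input $x$. We add a *virtual edge* that enters $[\varepsilon]$ and has no source. If the two sequences of each pair of $R$ reach the same state of $B$, then every node determines a state of $B$.

**Lemma 5.** For any finite set $X$ of nodes, at most $|X|+|R|$ edges of $\Gamma(R)$ end in $X$.

*Proof.* Associate with each sequence the last edge of its path from $[\varepsilon]$, and with $\varepsilon$ the virtual edge. The edges ending in a node are those associated with its members. Any two members are joined by a chain of replacements $uv\leftrightarrow u'v$. A replacement with $v\ne\varepsilon$ does not change the associated edge. So the edges ending in a node are the vertices of a connected graph whose links are the pairs of $R$ lying in that node. Their number is at most one more than the number of those pairs. Sum over $X$. QED.

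A *position of level* $a\ge1$ is a triple $(B,E,R)$ with $B\in\mathcal C(W)$, $R\subseteq P(E)^2$ and $|R|\le a-1$, such that two sequences of $P(E)$ reach the same state of $B$ exactly when they lie in the same node of $\Gamma(R)$. The sequences of $P(E)$ are then called *old*. A position of level 0 has any $B\in\mathcal C(W)$, empty $E$ and $R$, and no old sequences.

**Lemma 6.** Let $W$ be elementary, let $(B,E,R)$ be a position of level $a$, and let $a<b<p$. Let $E^*$ extend $E$ and have $L$ inputs. Then there is a position $(B',E',R')$ of level $b$ such that:

1. $E'$ extends $E$ and is a prefix of $E^*$;
2. $B'$ is a rival of $B$ after $E'$ and has at most $L+1$ states;
3. either $E'=E^*$, or $E'$ has at least $p-1+(b-a)(p-b)$ more resets than $E$.

*Proof.* **Choice of $E'$ and $R'$.** Put $t=b-a$. Follow $E^*$ one step at a time from the end of $E$, and let $P$ be the current set of prefixes of tests. We enlarge $R$ as we go, and declare some sequences to be *anchors*. Initially there are none.

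A node of $\Gamma(R)$ is *full* if, for each $x\in W$, it contains some $v$ with $vx\in P$. It is *eligible* if it is full and contains neither an old sequence nor an anchor. No node is eligible at the end of $E$.

After each step, repeat the following while some node is eligible.

- If there are already $t$ anchors, *interrupt* the whole process.
- Otherwise, choose $u\in P$ in an eligible node and make it an anchor. If some old sequence or earlier anchor $u'$ reaches the same state of $B$, add one such pair $(u,u')$ to $R$.

Throughout, every node determines a state of $B$. Old sequences and anchors that reach the same state lie in the same node. Also $|R|\le b-1$: for $a\ge1$ we add at most $t$ pairs, and for $a=0$ the first anchor adds none.

If the process is interrupted, let $E'$ and $R'$ be the experiment and the set $R$ just before the last step. That step is an input, since a reset does not change $P$. Otherwise, let $E'=E^*$ and let $R'$ be the final set. In both cases, no node is eligible for $E'$ and $R'$.

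**The rival.** The states of $B'$ are the nodes of $\Gamma(R')$ that meet $P(E')$, so there are at most $L+1$. The initial state is $[\varepsilon]$. If $vx\in P(E')$, input $x$ leads from $[v]$ to $[vx]$ with the output given by $B$. This is well defined because each node determines a state of $B$. All other transitions are fresh and lead to $[\varepsilon]$. Each $u\in P(E')$ reaches $[u]$, and $B'$ agrees with $B$ on $E'$.

A full node contains an old sequence or an anchor. So distinct full nodes determine distinct states of $B$, and inherit their distinct characterizations. Every other state has a fresh transition on an input of $W$. Hence $W$ separates all states of $B'$.

Suppose that no fresh transition is reachable from some state, and let $X$ be the set of states reachable from it. All $f|X|$ edges that start in $X$ end in $X$. At least one more edge ends in $X$, namely the virtual edge or an edge on a path from $[\varepsilon]$. Lemma 5 gives $(f-1)|X|+1\le b-1$, which is impossible since $f\ge p>b$.

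So every state can reach a fresh transition, and then $[\varepsilon]$. Thus $B'$ is strongly connected. It has a fresh transition, so it is a rival, and $(B',E',R')$ is a position of level $b$.

**Counting resets.** Suppose that the process is interrupted, and consider $P$ and $\Gamma(R)$ at that moment. Let $Z_1,\dots,Z_t$ be the nodes now containing the anchors, in order of choice, and let $Z_{t+1}$ be an eligible node.

For $j\le t+1$ and $x\in W$, let $v_{j,x}$ be a sequence that witnessed fullness for $x$ when the $j$-th eligible node was chosen. Then $v_{j,x}\in Z_j$, $v_{j,x}x\in P$, and $v_{j,x}$ is not old. From that choice on, $v_{j,x}$ shares a node with an anchor, so it cannot be a witness for a later index. The $(t+1)p$ sequences $v_{j,x}x$ are therefore distinct, and none is old.

Let $\mathcal Z=\{Z_1,\dots,Z_{t+1}\}$. Since $Z_{t+1}$ differs from the others, $|\mathcal Z|=d+2$ with $0\le d<t$. Each node occurs at most $t-d$ times in the list $Z_1,\dots,Z_{t+1}$.

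Call an edge *returning* if it starts in $\mathcal Z$ and a node of $\mathcal Z$ is reachable from its target, possibly by an empty path. Let $\rho$ be the number of returning edges. Form a finite subgraph from:

- the nodes of $\mathcal Z$;
- the virtual edge and a path from $[\varepsilon]$ to $\mathcal Z$;
- each returning edge and a path from its target to $\mathcal Z$.

Let $X$ be its set of nodes. Each node of $X\setminus\mathcal Z$ has an outgoing edge in the subgraph. Lemma 5 gives
$$1+(|X|-|\mathcal Z|)+\rho\le|X|+b-1,$$
so $\rho\le b+d$. The number of sequences $v_{j,x}x$ whose last edge is returning is therefore at most
$$(t-d)(b+d)=tb-d(b-t)-d^2\le tb .$$
At least $(t+1)p-tb=p+t(p-b)$ sequences remain.

None of them is a prefix of another. Indeed, if $v_{j,x}x$ were a proper prefix of $v_{j',x'}x'$, it would be a prefix of $v_{j',x'}\in Z_{j'}$, and its last edge would be returning. So they are prefixes of different tests. As they are not old, each of these tests is the one in progress at the end of $E$ or a later one. Hence at least $p-1+t(p-b)$ resets follow $E$. All of them belong to $E'$, because the last step is an input. QED.

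*Proof of Theorem 3.* Let $B_1$ have one state, and let $E_0$ be empty. Suppose that $E_{i-1}$ is a prefix of the learner's complete run $E^*$ on $B_i$. In step $i$, we choose a prefix $E_i$ of $E^*$ that extends $E_{i-1}$, and a rival $B_{i+1}$ of $B_i$ after $E_i$.

Since the learner is deterministic, $E_i$ is also a prefix of its run on $B_{i+1}$. Moreover $E_i\ne E^*$, since otherwise it would return the same answer for two non-isomorphic machines.

For arbitrary $W$, take a transition $e$ of $B_i$ unused by $E_{i-1}$. Let $E_i$ end with the $(p-1)$-th reset after $E_{i-1}$, or let $E_i=E^*$ if there is no such reset. At most $p-1$ tests of $E_i$ use $e$, so Lemma 4 provides $B_{i+1}$. The case $E_i=E^*$ is excluded, so the step adds $p-1$ resets.

For elementary $W$, let $g=\min(m,p-1)$. Split $p$ into positive parts $p_1,\dots,p_{g+1}$ that differ by at most one. They attain $\mathrm{tur}(p,g+1)=\mathrm{tur}(p,m+1)$. Put $b_i=p_1+\dots+p_i$. Use Lemma 6 in the first $g$ steps, passing through levels $0,b_1,\dots,b_g$, and use Lemma 4 in the remaining steps. The number of resets is at least
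$$m(p-1)+\sum_{i\le g}p_i(p-b_i)=F_p(m).$$

In both cases, $E_m$ is a prefix of the run on $B_m$. If the learner has budget $T$, the size bounds of the two lemmas show that $B_i$ has at most $n_i$ states. QED.

### 6.4 Complexity

**Theorem 4.** Every $n$-state machine $M\in\mathcal C(W)$ has a complete suite with $p+\lfloor p^2/4\rfloor$ tests and at most $\kappa n^2$ inputs. If $W$ is elementary, then for any suite with fewer tests and $L$ inputs, some non-isomorphic machine of $\mathcal C(W)$ with at most $L+1$ states agrees with $M$ on it.

*Proof.* Apply Theorem 1 to $\mathrm{Certifier}(M,s_0,0,\varepsilon)$. It creates at most $p+\max_kk(p-k)=p+\lfloor p^2/4\rfloor$ sequences, each of length at most $\kappa n^2$. For the converse, apply Lemma 6 with $B=M$, $a=0$, $b=\lfloor p/2\rfloor$ and the suite as $E^*$. The suite has fewer than $p-1+\lfloor p^2/4\rfloor$ resets, so $E'=E^*$. QED.

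**Theorem 5.**

1. Fix $I$, $W$ and a rational $c>2$. Some learner with budget $O(n^c)$ has $\mathrm{res}(n)\le(p-1)\log_c\log n+O(1)$. Every learner with such a budget has $\mathrm{res}(n)\ge(p-1)\log_c\log n-O(1)$.
2. There is an absolute constant $c_0$ with the following property. Let $W=I$, let $c\ge c_0$ be an integer, and let $m\ge1$. If $2c^{m-1}\le\log_pn\le c^m/2$, then the least value of $\mathrm{res}(n)$ over learners with budget $(pn)^c$ is exactly $F_p(m)$. One learner attains it for all such $m$ and $n$.

*Proof.* (1) In Theorem 3 we have $n_{i+1}=O(n_i^c)$, so $\log n_m=O(c^m)$. This gives the lower bound.

For the upper bound, take an integer $D$ with $2^D\ge10pc^2$, and let $N_m=\lceil2^{c^m+Dm}\rceil$. Let $m$ be least with $n\le N_m$. We may assume $m\ge2$. Then $n>N_{m-1}$, which gives $m\le\log_c\log n+1$ and
$$n^c=\Omega(2^{Dm}N_m),\qquad n^{c-2}=\Omega(2^{Dm}).$$
Since $(10p)^m\log^2N_m=O(2^{Dm})$, Theorem 2 gives $O(n^c)$ inputs. It also gives at most $m(p-1)+\binom p2$ resets.

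(2) In Theorem 3 we now have $n_{i+1}\le p^{c+1}n_i^c$. For $c\ge3$, this gives
$$\log_pn_m\le(c+1)\frac{c^{m-1}-1}{c-1}\le2c^{m-1},$$
which proves the lower bound.

For the upper bound, let $e_m=c^m/2+m-1$ and $N_m=\lceil p^{e_m}\rceil$. Theorem 2 gives the required number of resets, and it remains to check the budget.

Consider any $n$, and let $m$ be least with $n\le N_m$. Put $U=\max(n^2,p^{e_m})$. We have $f=p$, $\ell=1$ and $e_m\le c^m$. So the number of inputs is at most $p^{(A+2\log c)m}U$ for an absolute constant $A$.

We claim that $(pn)^c\ge p^{(c-2)m/2}U$. For $m=1$, this follows from $e_1=c/2$. For $m\ge2$, we have $n>p^{e_{m-1}}$ and $e_{m-1}\ge m-1$, so
$$(pn)^c\ge p^{e_m+(c-1)(m-1)}\quad\text{and}\quad(pn)^c\ge p^{(c-2)m}n^2.$$
The claim follows. The budget is met as soon as $(c-2)/2\ge A+2\log c$. QED.

For $n$ between two consecutive ranges, monotonicity places the optimum between $F_p(m)$ and $F_p(m+1)$.

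## 7 Discussion

**A known but loose bound.** Let $W$ be elementary, and suppose that the implementation is known to have at most $N$ states. By Theorem 4, a suite with fewer than $p+\lfloor p^2/4\rfloor$ tests needs at least $N$ inputs to be complete for this smaller class. The check inside Guess is a single test of length $\kappa(N\log N+n^2)$ that is complete for it. So, for fixed $I$ and $W$ and for $N\ge n^2$, resets below the threshold save at most a logarithmic factor. At the threshold, the dependence on $N$ disappears.

**Binary outputs.** With a known finite output alphabet, $W$ itself implies a state bound, exponential in its total length. This is why asymptotic statements for a fixed $W$ need an unrestricted alphabet. The lower bound persists with two outputs when the sequences of $W$ have logarithmic length.

**Proposition 1.** Let $I=\{x_1,\dots,x_p,\#\}$, $W=\{\#^dx_i\#^d:1\le i\le p\}$ with $d\ge1$, and $c\ge2$. Suppose that a deterministic procedure infers every $n$-state machine of $\mathcal C(W)$ with outputs in $\{0,1\}$, for every $n$, using at most $(pdn)^c$ inputs. If $m\ge1$ and $7c^m\log(pd)\le d$, then it uses at least $F_p(m)$ resets on one such machine with at most $2^d$ states.

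*Proof.* Let $B$ be a strongly connected $n$-state machine over $\{x_1,\dots,x_p\}$, characterized by these inputs, with outputs below $2^d$. Encode it as a machine on the pairs $(s,z)$ reachable from $(s_0,0)$:

- input $x_i$ outputs 0 and leads to $(\delta(s,x_i),\lambda(s,x_i))$;
- input $\#$ outputs $z\bmod2$ and leads to $(s,\lfloor z/2\rfloor)$.

The encoding is strongly connected and has at most $(pd+1)n$ states. The sequence $\#^dx_i\#^d$ reveals $z$ and $\lambda(s,x_i)$, so $W$ characterizes it. It determines $B$ up to isomorphism, since the states $(s,0)$ are those fixed by $\#$.

By simulating $z$, we turn the procedure into one that infers all such $B$, with the same resets and with budget $((pd)^3n)^c$. The proof of Theorem 3 uses correctness and the budget only on $B_1,\dots,B_{m+1}$. Here $n_{i+1}\le(pd)^{3c+1}n_i^c$, so $n_{m+1}\le(pd)^{7(c^m-1)}$.

Choose each new output as the least unused integer. At most $p(n_1+\dots+n_{m+1})\le2pn_{m+1}\le2^d$ values are needed, so all these machines can be encoded. The encoding of $B_m$ has at most $(pd+1)n_m\le2^d$ states. QED.

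For fixed $p$ and $c$, and $n=2^d$, this gives $(1-o(1))(p-1)\log_c\log n$ resets.

**Randomization.** The growth with $n$ is due to determinism, whereas the quadratic threshold is not.

**Proposition 2.** For $0<\eta<1$, some randomized learner never errs, uses at most $(1+\eta)F_p(1)$ resets in expectation, and uses a number of inputs polynomial in $n$, $f$, $p$, $\ell$ and $\log(1/\eta)$. For elementary $W$, a learner that never errs uses at least $F_p(1)$ resets in every halting run.

*Proof.* For $j=1,2,\dots$, run $\mathrm{Sketch}(2^j)$. If it returns $(H,q)$, apply $\lceil|Y|\ln(2^j/\eta)\rceil$ independent uniform loops from $Y=Y(H,q)$. If all their outputs match $H$, execute $\mathrm{Certifier}(H,q,0,\omega)$, which costs at most $F_p(1)$ resets. Return $H$ if all its sequences are passed.

The answer is correct by Theorem 1, and it is returned at the latest when $2^j\ge n$. The factor $\gamma_0=\omega$ occurs once in each planned sequence, so lengths grow additively and stay polynomial.

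The certifier can fail only if $(H,q)$ is not isomorphic to $B$ in its current state. In that case, the same was true before each random loop. By Lemma 1, a loop applied in such a state reveals a difference with probability at least $1/|Y|$. So iteration $j$ executes the certifier in vain with probability at most $\eta2^{-j}$, which gives the expected cost.

For the lower bound, the tests of any halting run of a learner that never errs form a complete suite, and Theorem 4 applies. QED.

## 8 Conclusion

We have determined what it costs to remove the state bound from the inference problem of [6], when $p\ge2$ and the output alphabet is not known in advance. A deterministic learner cannot do so with any bounded number of resets. For fixed $I$ and $W$, with $O(n^c)$ inputs and rational $c>2$, it needs $(p-1)\log_c\log n\pm O(1)$ resets, and these suffice. When $W$ is the input alphabet, the optimum in the regime of Theorem 5 is given exactly by a Turán number.

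Two questions remain. The quadratic lower bound is proved for elementary sets and for the encoded sets of Proposition 1. Overlaps between the sequences of a general $W$ may allow fewer tests, and we do not know how the optimum depends on them. Also, our learner finds the sequences $h_N$ by exhaustive search. We do not know whether the same bounds can be attained in deterministic polynomial time.

## References

1. Aleliunas, R., Karp, R.M., Lipton, R.J., Lovász, L., Rackoff, C.: Random Walks, Universal Traversal Sequences, and the Complexity of Maze Problems. In: FOCS 1979, pp. 218–223 (1979)
2. Bender, M.A., Fernández, A., Ron, D., Sahai, A., Vadhan, S.: The Power of a Pebble: Exploring and Mapping Directed Graphs. Information and Computation 176(1), 1–21 (2002)
3. Chow, T.S.: Testing Software Design Modeled by Finite-State Machines. IEEE Transactions on Software Engineering 4(3), 178–187 (1978)
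4. Gold, E.M.: System Identification via State Characterization. Automatica 8(5), 621–636 (1972)
5. Groz, R., Brémond, N., Simao, A., Oriat, C.: hW-inference: A Heuristic Approach to Retrieve Models Through Black Box Testing. Journal of Systems and Software 159 (2020)
6. Groz, R., Simao, A., Petrenko, A., Oriat, C.: Inferring Finite State Machines Without Reset Using State Identification Sequences. In: ICTSS 2015, LNCS 9447, pp. 161–177 (2015)
7. Hennie, F.C.: Fault Detecting Experiments for Sequential Circuits. In: Fifth Annual Symposium on Switching Circuit Theory and Logical Design, pp. 95–110 (1964)
8. Hierons, R.M., Ural, H.: Generating a Checking Sequence with a Minimum Number of Reset Transitions. Automated Software Engineering 17(3), 217–250 (2010)
9. Petrenko, A., Li, K., Groz, R., Hossen, K., Oriat, C.: Inferring Approximated Models for Systems Engineering. In: HASE 2014, pp. 249–253 (2014)
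10. Rivest, R.L., Schapire, R.E.: Inference of Finite Automata Using Homing Sequences. Information and Computation 103(2), 299–347 (1993)
11. Simao, A., Petrenko, A., Yevtushenko, N.: On Reducing Test Length for FSMs with Extra States. Software Testing, Verification and Reliability 22(6), 435–454 (2012)
12. Stallings, J.R.: Topology of Finite Graphs. Inventiones Mathematicae 71, 551–565 (1983)
13. Vaandrager, F., Melse, I.: New Fault Domains for Conformance Testing of Finite State Machines. In: CONCUR 2025; arXiv:2410.19405 (2025)
14. Vasilevskii, M.P.: Failure Diagnosis of Automata. Cybernetics 9, 653–665 (1973)
15. Yannakakis, M., Lee, D.: Testing Finite State Machines: Fault Detection. Journal of Computer and System Sciences 50(2), 209–227 (1995)
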